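\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\Astar}{A_\star}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{The Adaptivity Needed for Nonlinear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
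A nonlinear system whose transitions are linear in $k$ known features can be identified from one trajectory by alternately exploring with a model and re-estimating it. Mania, Jordan, and Recht proved this for a method that re-estimates after every reference trajectory. We show how far the number of re-estimations can be reduced. The answer depends on whether feedback can contract tracking errors. If it cannot, $2k$ rounds suffice, and there are systems with planning horizon seven on which every method needs either $\Omega(k/\log k)$ rounds or exponentially many samples. If it can, the optimal number of rounds is $\Theta(\log k\cdot\log\kappa)$, where $\kappa$ is the size of the features divided by the controllability of the system. Both lower bounds apply to randomized methods that are given a warm start.
\end{abstract}

\section{Introduction}

The inputs used to identify a linear system can be fixed before any data is seen \cite{simchowitz}, and the same holds for many systems with analytic nonlinearities \cite{musavi}. For more general systems, the methods with guarantees are adaptive: they repeatedly fit a model and redesign the controller that collects the data \cite{kakade,mjr,wsj}. A redesign can cost far more than a measurement, because the new controller has to be synthesized, checked, and deployed. We ask how many redesigns are unavoidable.

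We work in the setting of Mania, Jordan, and Recht \cite{mjr}. The system is
\begin{align}\label{eq:system}
x_{t+1}=\Astar\phi(x_t,u_t)+w_t ,
\end{align}
where $\phi$ is a known map into $\RR^k$, $w_t$ is bounded noise, and $\Astar$ must be estimated from a single trajectory. Their method starts from a rough model, plans a short trajectory toward a poorly explored feature direction, tracks it, and refits. They motivate it with a system on which i.i.d.\ inputs fail. That example leaves room for a well designed experiment, computed once from the rough model. Such an experiment might aim at many directions together and reach each of them up to a small tracking error. The next example shows what can go wrong.

\begin{example}\label{ex:hide}
Fix target features $\psi_1,\dots,\psi_N$ of unit norm and let $v$ be a uniformly random unit vector in $\RR^k$. With probability at least $1-2Ne^{-\rho^2k/2}$ we have $|\langle\psi_i,v\rangle|\le\rho$ for all $i$. Tracking errors of size $\rho$ can then turn every target into $\psi_i-\langle\psi_i,v\rangle v$, so that $\Astar v$ is never measured. A second experiment, designed after seeing the first, can aim directly at $v$. \hfill$\square$
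\end{example}

We determine how many times in a row a system can hide a direction in this way. The deciding quantity is the factor $\gamma$ by which feedback can scale a tracking error in one step. A \emph{round} is a period during which the feedback law is not redesigned.

\begin{thm*}[Informal]
In the worst case, the number of rounds needed to identify \eqref{eq:system} from a warm start with polynomially many samples is
\begin{align*}
&k,\ \text{ up to a logarithmic factor,} &&\text{if }\gamma>1,\\
&\log k\times\log\left(\frac{\text{size of the features}}{\text{controllability of the system}}\right),\ \text{ up to a constant,} &&\text{if }\gamma<1.
\end{align*}
\end{thm*}

When $\gamma>1$ the system can remember which parameters the controller has shown that it knows, and then demand different ones. When $\gamma<1$ the system forgets its past. It can still nest Example~\ref{ex:hide} to depth $\log k$ at each of $\log\kappa$ scales, and a new sequence of experimental designs shows that it can do no more.

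Section~\ref{sec:assumptions} gives the assumptions and Section~\ref{sec:main} the results. Section~\ref{sec:estimation} records a standard estimation bound. The lower bounds are proved in Sections~\ref{sec:expanding} and~\ref{sec:contracting}, and the upper bounds in Section~\ref{sec:upper}. We discuss earlier work in Section~\ref{sec:related} and open problems in Section~\ref{sec:discussion}.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\psi}_P^2=\psi^\top P\psi$, $a_+=\max\{a,0\}$, and $[m]=\{1,\dots,m\}$. The first $i$ terms of a sequence $\theta$ are denoted $\theta_{\le i}$. Symbols introduced inside a proof are local to it.

\section{Assumptions}\label{sec:assumptions}

States lie in $\RR^d$, inputs have norm at most $r_u$, and $k\ge2$. The following conditions are those of \cite{mjr}. The parameters in them are known to the learner.

\begin{assumption}\label{as:features}
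The map $\phi$ is $L$-Lipschitz and $\norm{\phi(x,u)}\le b_\phi$ everywhere.
\end{assumption}

\begin{assumption}\label{as:track}
There are $\gamma>0$ and $0<b_u\le r_u$ such that for all $x$, $x'$, and $\norm{u'}\le b_u$, some input $u$ satisfies
$\norm{\Astar(\phi(x,u)-\phi(x',u'))}\le\gamma\norm{x-x'}$. When $\norm{u'}\le b_u/2$ one can take $\norm{u}\le b_u$.
\end{assumption}

\begin{assumption}\label{as:reach}
There are $\alpha>0$ and $H\ge1$ such that, for every initial state and unit vector $v\in\RR^k$, some inputs of norm at most $b_u/2$ bring the noiseless system to $|\langle\phi(x_t,u_t),v\rangle|\ge\alpha$ at a time $t\le H$.
\end{assumption}

Set $\kappa=b_\phi/\alpha$, $\Gamma=1+\gamma+\dots+\gamma^{H-1}$, and $c_0=1/400$. Our lower bounds remain true for every smaller constant $c_0$.

\begin{assumption}\label{as:noise}
Each $w_t$ has mean zero, is independent of the past, and satisfies $\norm{w_t}\le b_w$, where $b_w\le c_0\alpha/(L\Gamma)$.
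\end{assumption}

\begin{assumption}\label{as:warm}
The learner is given $A_0$ with $\norm{A_0-\Astar}\le r$, where $0<r\le c_0/(L\Gamma)$.
\end{assumption}

The warm start is introduced in this form in \cite{mjr} and then replaced by a stronger one. For a universal constant $c_2$, sample size $T$, and failure probability $\delta$, the learner there receives an initial trajectory whose features $\phi_t=\phi(x_t,u_t)$ satisfy
\begin{align}\label{eq:data}
\lambda_{\min}\Big(\sum_t\phi_t\phi_t^\top\Big)\ge1+c_2b_w^2L^2\Gamma^2\Big(d+k\log(b_\phi^2T)+\log\frac{\pi^2T^2}{6\delta}\Big).
\end{align}
Our first lower bound grants both forms. The other results use Assumption~\ref{as:warm}.

\begin{definition}
A \emph{method with $R$ rounds} draws a random seed and divides its $T$ steps into at most $R$ consecutive rounds. At the start of a round it uses the seed and all past data to choose a measurable law $\pi$. It then plays $u_t=\pi(t,x_t)$ until the round ends. The decision to end a round, and the final estimate $\Ahat$, may use everything observed so far.
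\end{definition}

Laws may therefore be randomized, time varying, and arbitrarily hard to compute. They have no internal memory, since a law with unrestricted memory could run any learning method inside a single round. Each iteration of the method of \cite{mjr} is one round, so that method uses at least $T/(H+1)$ of them.

\section{Main Results}\label{sec:main}

In both lower bounds the feature map, the initial state, $A_0$, and the law of the i.i.d.\ noise are known. The matrix $\Astar$ is drawn uniformly from a finite family.

\begin{thm}\label{thm:expanding}
For all large $k$ and all $\gamma\in[1+1/k,\,k]$ there is a family of systems satisfying Assumptions~\ref{as:features}--\ref{as:warm} with $H=7$, in which $d$, $L$, $b_\phi$, $r_u$, $1/\alpha$, $1/b_w$, and $\norm{\Astar}$ are polynomial in $k$. The learner also receives an initial trajectory that satisfies \eqref{eq:data} whenever $T,1/\delta\le e^k$. Every method with
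\begin{align*}
R\le\frac{k\log\gamma}{2500\log k}\qquad\text{and}\qquad T\le e^{k/20}
\end{align*}
has $\PP\big(\norm{\Ahat-\Astar}<k^{-16}\big)\le e^{-k/50}$.
\end{thm}

\begin{thm}\label{thm:contracting}
Fix $\gamma\in(0,1)$. There is $c_\gamma>0$ such that the following holds for all large $k$ and all $\kappa\in[\log^2k,\ \exp(k^{1/10})]$. There is a family of systems satisfying Assumptions~\ref{as:features}--\ref{as:warm}, even with $\Gamma=1/(1-\gamma)$, in which $L=10$, $d\le k^2$, $r$ depends only on $\gamma$, and both $H$ and $\log\norm{A_0}$ are $O(\log k\log\kappa)$. Every method with
\begin{align*}
R\le c_\gamma\log k\,\log\kappa\qquad\text{and}\qquad T\le e^{c_\gamma\sqrt k}
\end{align*}
has $\PP\big(\norm{\Ahat-\Astar}<r/2\big)\le e^{-c_\gamma\sqrt k}$.
\end{thm}

In the second case the learner cannot even halve the error of its warm start. The next two results show that these numbers of rounds are essentially the right ones. In both, $\varepsilon\in(0,r]$ and $\delta\in(0,1)$ are given, and \emph{success} means that the least squares estimate has error at most $\varepsilon$ with probability at least $1-\delta$.

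\begin{thm}\label{thm:general}
Under Assumptions~\ref{as:features}--\ref{as:warm}, a method with $2k$ rounds succeeds with
\begin{align*}
T=O\left(kH+\frac{kH^2\kappa^2b_w^2}{\alpha^2\varepsilon^2}\Big(d+k\log(2H\kappa)+\log\frac1\delta\Big)\right).
\end{align*}
\end{thm}

\begin{thm}\label{thm:design}
Let $\gamma<1$ and suppose Assumptions~\ref{as:features}--\ref{as:warm} hold with $\Gamma=1/(1-\gamma)$. Put $\bar H=2+\lceil2\Gamma\log(32\kappa(1+2L\norm{A_0}))\rceil$. A method with $R=\lceil\log_4k\rceil\,(1+\lceil\log_2\kappa\rceil)$ rounds succeeds with
\begin{align*}
T=O\left(k^2R\bar H+\frac{kR\bar Hb_w^2}{\alpha^2\varepsilon^2}\Big(d+k\log(R\bar H\kappa)+\log\frac1\delta\Big)\right).
\end{align*}
\end{thm}

Theorems~\ref{thm:expanding} and~\ref{thm:general} differ by a factor $O(\log k)$ for every fixed $\gamma>1$, and by a constant when $\gamma$ is a power of $k$. Theorems~\ref{thm:contracting} and~\ref{thm:design} differ by a constant for every fixed $\gamma<1$. The number of rounds in the upper bounds does not depend on $\varepsilon$ or on $H$.

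\section{A Guarantee on Estimation}\label{sec:estimation}

Fix $\lambda>0$. At any time $t$ we define
\begin{align*}
\Sigma=\sum_{s<t}\phi_s\phi_s^\top,\qquad P=(I+\Sigma/\lambda)^{-1},\qquad \Ahat=A_0+\sum_{s<t}(x_{s+1}-A_0\phi_s)\phi_s^\top(\lambda I+\Sigma)^{-1}.
\end{align*}
The matrix $P$ starts at $I$ and decreases with time. It acts as a soft projection onto the unexplored directions.

\begin{prop}\label{prop:estimate}
Let $\mu^2=4b_w^2\big(k\log(1+Tb_\phi^2/(k\lambda))+2d\log5+2\log(1/\delta)\big)$, and suppose $\lambda\ge\mu^2/\varepsilon^2$ with $\varepsilon\le r$. With probability at least $1-\delta$, at all times $t\le T$,
\begin{align}\label{eq:confidence}
\norm{(\Ahat-\Astar)\psi}\le2r\norm{\psi}_P\qquad\text{for all }\psi\in\RR^k,
\end{align}
and the least squares estimate has error at most $\varepsilon$ whenever $\norm{P}\le1/4$.
\end{prop}

\begin{proof}
Let $Z=\sum_{s<t}w_s\phi_s^\top$. For a fixed unit vector $v$, Theorem~1 of \cite{abbasi} states that with probability $1-\delta'$, for all $t$,
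\[
\norm{(\lambda I+\Sigma)^{-1/2}Z^\top v}^2\le b_w^2\big(\log\det(I+\Sigma/\lambda)+2\log(1/\delta')\big).
\]
A union bound over a $1/2$-net of size $5^d$ gives $\norm{Z(\lambda I+\Sigma)^{-1/2}}\le\mu$. Since $\Ahat-\Astar=(A_0-\Astar)P+Z(\lambda I+\Sigma)^{-1}$, the left side of \eqref{eq:confidence} is at most $(r+\mu/\sqrt\lambda)\norm{\psi}_P$. If $\norm{P}\le1/4$, then $\Sigma\succeq3\lambda I$ and the least squares error is $\norm{Z\Sigma^{-1}}\le\mu/\sqrt\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:expanding}}\label{sec:expanding}

The unknown columns of $\Astar$ will be \emph{keys}, arranged in levels. Supplying a key as input activates the next level. Passing several levels in quick succession opens a \emph{door} through which every feature can be excited. The key required at a level changes with a clock, so a learner that has just seen a key must wait a full cycle to use it. This makes the learner too slow to open the door, wherever it stands.

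The proof has four parts: we build the system, check the assumptions, produce the initial trajectory, and show that a round gains at most one level.

\subsection*{Part 1: the system.}

Let
\begin{gather*}
G=\sqrt\gamma,\qquad\alpha=k^{-3},\qquad\tau=k^{-16},\qquad b=k^{61},\qquad B=k^{64},\\
s=\lfloor k/4\rfloor,\qquad M=\lceil\log b/\log\gamma\rceil,\qquad n=\lfloor k/(8M)\rfloor.
\end{gather*}
We have $G^{2M}\ge b$ and $M\le62\log k/\log\gamma$. We may assume $R\ge1$, and then $n\ge5R-1\ge R+3$. The keys $\theta_{ij}\in\{\pm1\}^s$, for levels $1\le i<n$ and $0\le j<M$, are independent and uniform.

The state consists of a clock $a\in\RR^{2M}$, a mode $m\in\RR$, gates $g_2,\dots,g_n\in\RR$, and registers $y_1,\dots,y_{n-1}\in\RR^s$. Let $\bar a$, $\bar m$, and $\bar g_i$ be the projections onto $[0,B]^{2M}$, $[0,1]$, and $[0,b]$, and put $\bar g_1=b$. The input is $(u^0,u^1,u^2)$, always read after projection onto $[0,1]$, $[-b,b]^s$, and the unit ball of $\RR^k$. We take $b_u=r_u=2b\sqrt k$.

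Let $S$ be the cyclic shift of the standard basis $e_0,\dots,e_{2M-1}$, let $\mathcal O=\{Be_0,\dots,Be_{2M-1}\}$, and let $h_j=\min\{1,(2-8\norm{\bar a-Be_j}/B)_+\}$. At most one $h_j$ is nonzero, and we say that the \emph{phase} is $j$ when $h_j=1$. Write $h_{\rm ev}=\sum_jh_{2j}$ and $h_{\rm od}=\sum_jh_{2j+1}$, and set
\[
\xi_i=k^{-2}h_{\rm od}\,\big(\tau\bar g_i/G-\norm{y_i}_\infty-1\big)_+ ,\qquad1\le i<n.
\]
Define $\psi(x,u)\in\RR^k$ by the blocks
\[
\psi^a=S\bar a,\quad\psi^m=u^0\bar m,\quad\psi^g_{i+1}=G\bar g_{i+1}+\xi_i,\quad\psi^{\rm in}=h_{\rm ev}u^1,\quad\psi^{\rm key}_{ij}=h_{2j}\bar g_i .
\]
These use fewer than $k$ coordinates, and the remaining ones are zero. The feature map is $\phi=\psi+\omega(x)u^2$, where the door is
\[
\omega(x)=\alpha\min\Big\{1,\ \dist(\bar a,\mathcal O)+\bar m+\bar g_n+\max_{1\le i\le n-2}\min\{\bar g_{i+2},\,b-\bar g_i\}\Big\}.
\]
The matrix $\Astar$ is specified by the next state:
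\[
a^+=\phi^a,\quad m^+=\phi^m,\quad g^+=\phi^g,\quad y_i^+=\tau\sum_j\theta_{ij}\phi_{ij}^{\rm key}-\phi^{\rm in}+w_i .
\]
Noise enters only the registers. Its coordinates are independent and uniform on $[-k^{-12},k^{-12}]$. We obtain $A_0$ by setting all keys to zero.

\subsection*{Part 2: the assumptions.}

We have $d\le k^2$ and $\norm{\Astar}\le\sqrt k$, and we can take $b_\phi=2B\sqrt k$, $b_w=k^{-11}$, and $r=k^{-15}$.

For fixed $u$, the map $x\mapsto(S\bar a,u^0\bar m,G\bar g)$ is $G$-Lipschitz. The other contributions to the Lipschitz constant of $x\mapsto\Astar\phi(x,u)$ are at most $8bk/B$ from the functions $h_j$, $2k^{-2}$ from the remaining variables in $\xi$, $r$ from the keys, and $4\alpha\sqrt k$ from the door. Their sum is $O(k^{-2})$, while $\gamma-G\ge1/(3k)$. Hence Assumption~\ref{as:track} holds with $u=u'$. Counting also the key features and the inputs, $\phi$ has Lipschitz constant at most $G+4$, so we take $L=5\gamma$.

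For Assumption~\ref{as:reach} it suffices to reach $\omega=\alpha$ within seven steps, because one of $u^2=\pm v$ then gives $|\langle\phi,v\rangle|\ge\alpha$. If $\dist(\bar a,\mathcal O)\ge1$ we are already there. Otherwise we play $u^2=0$. The clock stays within distance one of $\mathcal O$, so the phase is always defined, and the clipped gates never decrease. After at most one step the phase is even. Let $i$ be the largest index with $\bar g_i\ge b/(4G^6)$ at that time, so that $\bar g_i\ge k^{57}$.

Suppose the phase is $2j$, $l<n$, and $\bar g_l=z\ge k^{19}$. The input $u^1=\tau z\theta_{lj}$ makes $y_l=0$, so two steps later $\bar g_{l+1}\ge k^{-2}(\tau z/G-1)\ge k^{-19}z$. We do this for $l=i,i+1,i+2$. Either $\bar g_n\ge1$ along the way, or after six steps
\[
\bar g_{i+3}\ge1\qquad\text{and}\qquad\bar g_{i+1}\le G^6\big(b/(4G^6)+6\tau b\big)\le b/2 .
\]
In both cases $\omega=\alpha$. Thus $H=7$ and $L\Gamma\le35k^7$, which gives Assumptions~\ref{as:noise} and~\ref{as:warm}. It also shows that the right side of \eqref{eq:data} is at most $2$ when $T,1/\delta\le e^k$.

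\subsection*{Part 3: the initial trajectory.}

Start from $a=Be_0$, $m=1$, $g=0$, $y=0$, and play $u^0=1$, $u^1=0$. The door is open and every $\xi_i$ is zero. Once per clock cycle, at phase $1$, we may send a pulse $u^2=\pm e_l$ in a feature coordinate $l$; otherwise $u^2=0$. We use the sign $+$ if $\psi_l>0$ and the sign $-$ if not. A pulse in the clock, mode, or gates is then removed by clipping. A pulse that changes $y$ does so at an even phase, when $y$ is ignored. Hence $\psi$ has the same value at phase $1$ of every cycle.

For each $l\in[k]$ we run $4k^6$ cycles with the pulse and $4k^6$ without it. Since $ff^\top+f'f'^\top\succeq\frac12(f-f')(f-f')^\top$, the Gram matrix is at least $2k^6\alpha^2I=2I$, and \eqref{eq:data} holds. One more cycle with $u=0$ leaves the system at $a=Be_0$, $m=0$, $g=0$, where the learner takes over.

For $i\ge2$ this trajectory depends on $\theta_{ij}$ only through $4k^6$ independent noisy observations of $-\alpha\tau\theta_{ij}$. In each coordinate, the two signs give laws at total variation distance at most $4k^6\alpha\tau k^{12}\le1/2$. The coordinates are independent, so we obtain the following fact.
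\begin{quote}
$(\star)$ For $i\ge2$, a function of the initial trajectory, the other keys, the seed, and the later noise equals $\theta_{ij}$ with probability at most $(3/4)^s$.
\end{quote}

\subsection*{Part 4: one level per round.}

While $\omega=0$, the clock runs through $\mathcal O$, the mode is zero, inputs at odd phases have no effect, and at even phases the registers contain only noise. Call a key $(i,j)$ with $i\ge2$ \emph{fresh} in a round if $\phi^{\rm key}_{ij}$ was zero throughout the earlier rounds. Call a step \emph{lucky} if its phase is $2j$ and $\sgn(u^1)=\theta_{ij}$ for some fresh key $(i,j)$.

We claim that $\omega=0$ up to and including the first lucky step. By induction, suppose that before the present time the door was closed and no step was lucky. We make three observations.
\begin{itemize}
\item If $(i,j)$ was fresh at a step of phase $2j$, then $\xi_i=0$ at the following step. Indeed, let $z$ be the value of $\bar g_i$ at phase $2j$. Some sign of $u^1$ was wrong, so at the next step $\norm{y_i}_\infty\ge\tau z-1$, while $\bar g_i\le Gz$.
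\item It follows by induction on $\ell$ that in round $\ell$ all keys of level greater than $\ell$ are fresh, and $\bar g_i=0$ for $i>\ell+1$. Since $R\le n-3$, we have $\bar g_{n-1}=\bar g_n=0$.
\item Suppose $i\ge2$ and $\bar g_{i+2}>0$. Then $\xi_{i+1}$ was once positive, after a step of some phase $2j$ at which $(i+1,j)$ was not fresh. So $\bar g_{i+1}$ was positive at an earlier step of the same phase, at least $2M$ steps ago. Before that $\xi_i$ was positive, which forces $\bar g_i\ge1$. By now $\bar g_i\ge\min\{b,G^{2M}\}=b$.
\end{itemize}
As $\bar g_1=b$, every term in $\omega$ vanishes, and the claim follows.

Now fix a key $(i,j)$ with $i\ge2$, a round $\ell$, and a time $t$. Starting from the true initial trajectory, and with the same seed and noise, run the method on a modified system. In it, $\omega\equiv0$, $\theta_{ij}$ is replaced by zero, and $\xi_i=0$ at phase $2j+1$. Let round $\ell$ of this run continue forever.

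Suppose the first lucky step of the true run occurs at time $t$, in round $\ell$, for this key. The two runs coincide until round $\ell$ begins, because the key is fresh. From then until time $t$, by the first observation, they differ only in $y_i$ and in the inputs at phase $2j+1$, and neither difference has any effect. So $\sgn(u_t^1)=\theta_{ij}$ in the modified run as well. By $(\star)$ this has probability at most $(3/4)^s$.

If no step is lucky, the key $(n-1,0)$ is never excited by the learner. Then $\Ahat$ equals the output of the run in which that key is replaced by zero after the initial trajectory. An estimate with error below $\tau$ reveals the key through its signs, so $(\star)$ applies once more. Altogether,
\[
\PP\big(\norm{\Ahat-\Astar}<\tau\big)\le(k^2T+1)(3/4)^s\le e^{-k/50}
\]
for large $k$. \qed

\section{Proof of Theorem~\ref{thm:contracting}}\label{sec:contracting}

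A contracting system cannot hold gates open. Instead, the learner will submit a guess $g$ of a secret sequence $\theta$, and the guess will travel through $D+1$ layers. Layer $n$ produces a feature vector $F_n$ and a response $Y_n$. The responses should reveal $\theta$ only up to the first error in $g$, and each feature vector must be a Lipschitz function of the preceding response. The next proposition, proved in Appendix~\ref{app:table}, achieves both with features of size exponential in $J$ rather than in $D=hJ$.

\begin{prop}\label{prop:table}
Let $0<r\le1$ and $\beta=\lceil6/r\rceil$. Let $m,h,J$ be positive integers and $D=hJ$. There are an alphabet $\Ccal$ with $e^{m/(3\beta^2)}\le|\Ccal|\le\beta^{2m}$ and an index set $E$ of size $Jm\beta^{2h}+1$, containing an element $*$, for which the following holds. For $0\le n\le D$ and $g,\theta\in\Ccal^D$ there are vectors $F_n(g,\theta)\in\RR^E$ of norm at most $2\beta^J$, and matrices $\Theta_n^\theta$ of norm $r$ with $O(|E|Dm\log\beta)$ rows, such that, writing $Y_n(g,\theta)=\Theta_n^\theta F_n(g,\theta)$:
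\begin{enumerate}
\item[(a)] $F_0$ does not depend on $\theta$, and $\norm{F_{n+1}(g,\theta)-F_{n+1}(g,\theta')}\le\norm{Y_n(g,\theta)-Y_n(g,\theta')}$ for $n<D$;
\item[(b)] if $\theta_{\le i}=\theta'_{\le i}\ne g_{\le i}$ for some $i$, then $Y_n(g,\theta)=Y_n(g,\theta')$ for all $n$;
\item[(c)] the $*$ coordinate of $F_D(g,\theta)$ is $1$ if $g=\theta$ and $0$ otherwise;
\item[(d)] $\norm{\Theta_D^\theta-\Theta_D^{\theta'}}\ge r$ whenever $\theta\ne\theta'$.
\end{enumerate}
\end{prop}

\subsection*{Part 1: the system.}

Constants in this section may depend on $\gamma$. We apply Proposition~\ref{prop:table} with
\[
r=\frac{c_0\gamma(1-\gamma)}{10},\qquad m=\lfloor\sqrt k\rfloor,\qquad h=\Big\lfloor\frac{\log k}{8\log\beta}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log\kappa}{4\log\beta}\Big\rfloor,
\]
so that $D=\Theta(\log k\log\kappa)$. The secret $\theta$ is uniform on $\Ccal^D$. Let
\[
\Lambda=8/\gamma,\quad Q=4(D+1)\beta^J\Lambda^D,\quad C=\Lambda^{D+3}Q,\quad\alpha=\frac1{4\sqrt{D+3}},\quad b_w=r\alpha .
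\]
Choose unit vectors $z_g\in\RR^{m'}$, for $g\in\Ccal^D$, at pairwise distance at least one. A standard packing bound allows $m'=O(Dm)$.

The state consists of a timer $\tau\in\RR$, a shift register $q_0,\dots,q_D\in\RR^{m'}$, and responses $y_0,\dots,y_D$. It starts at zero. Let $\bar\tau$ be the projection of $\tau$ onto $[0,C]$, and let $\bar q_n$ be the projection of $\Lambda^nq_n/Q$ onto the unit ball. In the input $(u^0,u^1,u^2)$, the scalar $u^0$ is projected onto $[0,1]$ and the vectors $u^1,u^2$ onto unit balls. We take $b_u=r_u=4$.

Kirszbraun's theorem \cite{kirszbraun} says that a $1$-Lipschitz map from a subset of one Euclidean space to another has a $1$-Lipschitz extension to the whole space. By (a) there are therefore $1$-Lipschitz maps $G_{n,g}$ with $G_{n,g}(Y_{n-1}(g,\theta))=F_n(g,\theta)$ for every $\theta$. After a projection they have norm at most $2\beta^J$. For $n=0$ the map is constant. Define
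\[
\chi_n(t)=\min\{1,(D+1-n-2(D+1)t)_+\},\qquad\psi_n=\sum_g\chi_n(\norm{\bar q_n-z_g})\,G_{n,g}(y_{n-1}).
\]
We have $\chi_n(0)=1$ and $\chi_n(t)=0$ for $t\ge1/2$, so at most one term of the sum is nonzero. Moreover,
\begin{align}\label{eq:nested}
\chi_{n+1}(t)>0\quad\Longrightarrow\quad\chi_n(t)=1 .
\end{align}
The features are
\begin{align*}
\phi^\tau&=\max\{\bar\tau/(\Lambda C),\,u^0\},\\
\phi^q_0&=(2u^0-1)_+\min\{1,(2-\bar\tau/(\Lambda Q))_+\}\,u^1,\qquad\phi^q_n=\bar q_{n-1}\quad(1\le n\le D),\\
\phi^y&=(\psi_0,\dots,\psi_D,0)+\min\{1,|\psi_{D,*}|\}\,u^2 .
\end{align*}
Apart from the zero block these have $O(k^{0.95}\log k)$ coordinates, and the zero block pads their number to $k$. The dynamics are
\[
\tau^+=C\phi^\tau+w,\qquad q_n^+=Q\Lambda^{-n}\phi_n^q,\qquad y_n^+=\Theta_n^\theta\phi_n^y,
\]
with $w$ uniform on $[-b_w,b_w]$. We obtain $A_0$ by replacing each $\Theta_n^\theta$ by zero. Then $\norm{A_0-\Astar}=r$, $\log\norm{A_0}=\log C=O(D)$, and $d\le k^2$.

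\subsection*{Part 2: the assumptions.}

By the choice of $Q$, the map $\psi_n$ is $1$-Lipschitz in each of $q_n$ and $y_{n-1}$. Hence $\phi^y$ is $3$-Lipschitz in $x$. The other features are jointly $1$-Lipschitz in $x$, and $\phi$ is $5$-Lipschitz in $u$, so $L=10$ is valid. For fixed $u$, the timer, the block $q_0$, and the shift each contribute at most $1/\Lambda$ to the Lipschitz constant of $x\mapsto\Astar\phi(x,u)$. The responses contribute at most $3r$. The total is below $\gamma$, which gives Assumption~\ref{as:track}. Assumptions~\ref{as:noise} and~\ref{as:warm} hold by the choice of $r$. Also,
\[
\sup\norm{\phi}/\alpha\le20(D+3)\beta^J\le\kappa
\]
for large $k$, since $\beta^J\le\kappa^{1/4}$ and $D\le\sqrt\kappa\log\kappa$. We take $b_\phi=\alpha\kappa$.

From any state, $D+2$ zero inputs bring the noiseless system to $q=0$, $y=0$, and $\tau\le\Lambda Q$. A unit vector $v$ has norm at least $(D+3)^{-1/2}$ on one of the blocks $\phi^\tau,\phi_0^q,\dots,\phi_D^q,\phi^y$. Let $e$ be its direction in that block. We can reach two feature vectors that differ only in this block, by a multiple of $e$ of length at least $1/2$:
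\begin{itemize}
\item for $\phi^\tau$, play $(1,0,0)$ or $(1/2,0,0)$;
\item for $\phi_n^q$, play $(1,\pm e/2,0)$ and look $n$ steps later;
\item for $\phi^y$, play $(1,z_\theta,0)$, and $D+1$ steps later play $(0,0,\pm e)$, using (c).
\end{itemize}
All other inputs are zero. One of the two vectors has $|\langle\phi,v\rangle|\ge\alpha$, so Assumption~\ref{as:reach} holds with $H=2D+3$.

\subsection*{Part 3: one symbol per round.}

Let $R<D$. A \emph{write} is a step with $\phi_0^q\ne0$. It has \emph{guess} $g$ if $\norm{\phi_0^q-z_g}<1/2$. A write in round $i$ is \emph{lucky} if it has a guess with $g_{\le i}=\theta_{\le i}$.

A write at time $t$ requires $u^0>1/2$. Therefore $\tau_{t+l}\ge\frac12C\Lambda^{1-l}-2\ge2\Lambda Q$ for $1\le l\le D+2$, and no write occurs at these times. Suppose $q=y=0$ at time $t$ and the write is not lucky. If it has no guess, all $\psi_n$ vanish. If it has guess $g$, then by \eqref{eq:nested} and induction on $n$, layer $n$ produces $\chi_nF_n(g,\theta)$ at time $t+n+1$, with response $\chi_nY_n(g,\theta)$. Here $\chi_n$ is evaluated at the distance from the written vector to $z_g$. By (c), the input $u^2$ has no effect, and $q=y=0$ again at time $t+D+3$. Thus every write, up to and including the first lucky one, is made from a state $(\tau_t,0,0)$.

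It remains to check that the timer cannot carry enough information to make a write lucky. Fix $i$ and $t$. Consider the run with the same seed and noise in which $\theta_i,\dots,\theta_D$ are replaced by a fixed symbol. Let $t_i$ and $\pi_i$ be the starting time and the law of its round $i$. This run is independent of $\theta_i$. If the first lucky write of the true run occurs in round $i$, then by (b) and (c) the two runs agree until that round begins.

Let $Z$ be the set of $\tau\in[-1,C+1]$ for which $\pi_i(t,(\tau,0,0))$ makes a write whose guess has $g_i=\theta_i$. We take $Z$ empty if round $i$ does not occur. Each $\tau$ lies in $Z$ for at most one value of $\theta_i$, so the expected length of $Z$ is at most $(C+2)/|\Ccal|$. A first lucky write at time $t$ in round $i$ requires $\tau_t\in Z$, and there are two cases.

\paragraph{Case 1.} If $t_i=t$, then $\tau_t$ equals its value in the modified run. This case has probability at most $1/|\Ccal|$.

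\paragraph{Case 2.} The event $t_i<t$, and on this event the set $Z$, are determined by $\theta$, the seed, and $w_0,\dots,w_{t-2}$. Given these, $\tau_t$ has density at most $1/(2b_w)$. This case has probability at most $(C+2)/(2b_w|\Ccal|)$.

\medskip
If no write is lucky, $\Ahat$ equals the output of the run in which $\theta_D$ is replaced by a fixed symbol. By (d), that output has error below $r/2$ for at most one value of $\theta_D$. Hence
\[
\PP\big(\norm{\Ahat-\Astar}<r/2\big)\le\frac{1+DT\big(1+(C+2)/(2b_w)\big)}{|\Ccal|}.
\]
Finally, $\log(DC/b_w)=O(D)=o(\sqrt k)$ while $\log|\Ccal|=\Omega(\sqrt k)$. The theorem follows for small enough $c_\gamma$. \qed

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:design}}\label{sec:upper}

We work on the event of Proposition~\ref{prop:estimate}, where it suffices to reach $\norm{P}\le1/4$. Whenever a rule below is undefined, the method plays zero. Inputs are selected from compact sets, and lexicographic tie breaking makes the laws measurable.

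\subsection*{Proof of Theorem~\ref{thm:general}.}

Let $y=32(H+1)\kappa^2$. We use $2k$ rounds of $N(H+1)$ steps and set $\lambda=N\alpha^2/(16y)$. Then $Tb_\phi^2/(k\lambda)=y^2$, so $\mu$ does not depend on $N$. The least $N\ge1$ with $\lambda\ge\mu^2/\varepsilon^2$ gives the stated $T$.

Fix $\Ahat$ and $P$ at the start of a round, and suppose $\norm{P}>1/4$. The function $\nu(x)=\max_u\norm{\phi(x,u)}_P$ is $L$-Lipschitz. Put $\zeta=r\alpha/2+b_w$. Writing $\mathbb B(z,\zeta)$ for a closed ball, define
\[
\Gcal_0=\{x:\nu(x)\ge\alpha/4\},\qquad\Gcal_{h+1}=\Gcal_h\cup\{x:\mathbb B(\Ahat\phi(x,u),\zeta)\subseteq\Gcal_h\text{ for some }u\}.
\]
The law maximizes $\norm{\phi(x,u)}_P$ on $\Gcal_0$, and on $\Gcal_{h+1}\setminus\Gcal_h$ it plays an input $u$ as in the definition. Outside $\Gcal_0$, \eqref{eq:confidence} gives $\norm{(\Ahat-\Astar)\phi(x,u)}\le r\alpha/2$. So the law moves the true system from $\Gcal_{h+1}\setminus\Gcal_h$ into $\Gcal_h$.

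We claim that $\Gcal_H=\RR^d$. Apply Assumption~\ref{as:reach} to any state $z_0$ and a top eigenvector of $P$. We obtain a noiseless trajectory $z_0,\dots,z_h$ with $h\le H$ and $\nu(z_h)\ge\alpha/2$. Let $e_0=0$ and $e_{t+1}=\gamma e_t+2\zeta$. Since $Le_h\le2L\Gamma\zeta\le\alpha/4$, we have $\mathbb B(z_h,e_h)\subseteq\Gcal_0$. For $x\in\mathbb B(z_t,e_t)\setminus\Gcal_0$, Assumption~\ref{as:track} gives an input with $\mathbb B(\Ahat\phi(x,u),\zeta)\subseteq\mathbb B(z_{t+1},e_{t+1})$. Backward induction yields $\mathbb B(z_t,e_t)\subseteq\Gcal_{h-t}$, which proves the claim.

The round therefore collects at least $N$ features with $\norm{\phi}_P\ge\alpha/4$. They multiply $\det(I+\Sigma/\lambda)$ by at least $1+N\alpha^2/(16\lambda)=1+y$. This determinant never exceeds $(1+y^2)^k<(1+y)^{2k}$, so some round starts with $\norm{P}\le1/4$. \qed

\subsection*{Proof of Theorem~\ref{thm:design}.}

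Example~\ref{ex:hide} shows that one round need not reduce the largest uncertainty. We track a potential that interpolates between the dimension and the largest uncertainty. For a compact set $K$ spanning $\RR^k$ and an integer $n\ge0$, let
\[
S_n(K)=\inf\big\{\tr(M^n):M\succ0,\ \psi\psi^\top\preceq M\text{ for all }\psi\in K\big\}.
\]
Then $S_0(K)=k$ and $\max_{\psi\in K}\norm{\psi}^{2n}\le S_n(K)$. The following result is proved in Appendix~\ref{app:design}.

\begin{prop}\label{prop:design}
For every $n\ge0$ there is a distribution $p$ on at most $k^2$ points of $K$ such that, for every invertible matrix $C$ with $\norm{C}\le1$,
\[
S_{n+1}(CK)\le S_n(K)\;\EE_{\psi\sim p}\norm{C\psi}^2 .
\]
\end{prop}

Each round has $2N\bar H$ steps, and we set $\lambda=N\alpha^2/(256k)$. Then $Tb_\phi^2/(k\lambda)=512R\bar H\kappa^2$. The least $N\ge k^2$ with $\lambda\ge\mu^2/\varepsilon^2$ gives the stated $T$. The rounds are grouped into $J=1+\lceil\log_2\kappa\rceil$ stages, each of $n_\star=\lceil\log_4k\rceil$ rounds.

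A \emph{past} of $z_0$ is a sequence $(z_t,v_t)_{t<0}$ with $\norm{v_t}\le b_u$. Let $\Xcal_\star$ be the set of states that have a past with $z_{t+1}=\Astar\phi(z_t,v_t)$. It is nonempty, because $x\mapsto\Astar\phi(x,0)$ has a fixed point by Brouwer's theorem. It is also preserved by noiseless steps with inputs of norm at most $b_u$. So Assumption~\ref{as:reach} gives
\begin{align}\label{eq:width}
\sup_{z\in\Xcal_\star,\,u}|\langle\phi(z,u),v\rangle|\ge\alpha\qquad\text{for every unit vector }v.
\end{align}
Let $\epsilon_j=2^{-j}b_\phi$. At the start of stage $j$ we will know a closed set $\Xcal_j\supseteq\Xcal_\star$ such that
\begin{align}\label{eq:invariant}
\norm{\phi(z,u)}_P\le\epsilon_j\qquad\text{for all }z\in\Xcal_j\text{ and all }u.
\end{align}
This holds for $\Xcal_0=\RR^d$. For $j=J$, \eqref{eq:width} and \eqref{eq:invariant} give $\alpha\norm{P}^{1/2}\le\alpha/2$, as required. We now pass from $j<J$ to $j+1$, noting that $\epsilon_j\ge\alpha/2$.

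\paragraph{Tracking.} Freeze $\Ahat$ for the stage and put $\eta=2r\epsilon_j$. Let $\Xcal_{j+1}$ consist of the points of $\Xcal_j$ that have a past inside $\Xcal_j$ with $\norm{z_{t+1}-\Ahat\phi(z_t,v_t)}\le\eta$. Such sequences form a compact set in the product topology, so $\Xcal_{j+1}$ is compact. By \eqref{eq:confidence} and \eqref{eq:invariant} it contains $\Xcal_\star$. Hence $K=\{\phi(z,u):z\in\Xcal_{j+1},\norm{u}\le r_u\}$ is compact and spans $\RR^k$.

An \emph{attempt} at $\psi=\phi(z_0,u)\in K$ takes $\bar H$ steps. It first plays zero. Then, for $t=2-\bar H,\dots,-1$, it plays a minimizer of $\norm{\Ahat(\phi(x_t,\cdot)-\phi(z_t,v_t))}$ along a past of $z_0$ as above. Finally it plays $u$. This rule depends only on the time and the current state.

Let $e_t=\norm{x_t-z_t}$. The model error is at most $\eta$ at $z_t$ and at most $\eta+2rLe_t$ at $x_t$. Comparing the minimizer with the input from Assumption~\ref{as:track} gives
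\[
e_{t+1}\le(\gamma+4rL)e_t+4\eta+b_w\le\Big(1-\frac1{2\Gamma}\Big)e_t+4\eta+b_w .
\]
When tracking begins, $\norm{x_t}\le(\norm{A_0}+r)b_\phi+b_w$ and $\norm{z_t}\le(\norm{A_0}+5r)b_\phi$, so $Le_t\le(1+2L\norm{A_0})b_\phi$. By the choice of $\bar H$, the attempt ends with a feature $\phi$ satisfying
\[
\norm{\phi-\psi}\le Le_0\le\frac\alpha{32}+2L\Gamma(4\eta+b_w)\le\frac{\epsilon_j}{16}+20c_0\epsilon_j\le\frac{\epsilon_j}8=:\Delta .
\]

\paragraph{Design.} In round $n=0,\dots,n_\star-1$ of the stage, apply Proposition~\ref{prop:design} to $P^{1/2}K$, with the current $P$, and regard $p$ as a distribution on $K$. Attempt each $\psi$ in its support $\lceil Np(\psi)\rceil$ times. This takes at most $2N$ attempts. Let $P'$ and $\Sigma'$ be the matrices after the round. Since $\tr(P'\Sigma')\le k\lambda\le N\Delta^2$,
\[
\EE_{\psi\sim p}\norm{\psi}_{P'}^2\le2\Delta^2+\frac2N\tr(P'\Sigma')\le4\Delta^2 .
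\]
The matrix $C=P'^{1/2}P^{-1/2}$ has norm at most one, so $S_{n+1}(P'^{1/2}K)\le4\Delta^2S_n(P^{1/2}K)$. At the end of the stage,
\[
\max_{\psi\in K}\norm{\psi}_P\le k^{1/(2n_\star)}\cdot2\Delta\le4\Delta=\epsilon_{j+1}.
\]
This is \eqref{eq:invariant} for $j+1$. \qed

\section{Related Work}\label{sec:related}

The model, the assumptions, and the idea that a tracking failure yields an informative measurement are due to Mania, Jordan, and Recht \cite{mjr}. For Gaussian noise and episodic experiments, Kakade et al.\ \cite{kakade} proved regret bounds for this model class, and Wagenmaker, Shi, and Jamieson \cite{wsj} found the optimal rate for learning a controller. These works count samples rather than rounds. Musavi et al.\ \cite{musavi} showed that randomly perturbed inputs suffice for analytic features but can fail for infinitely differentiable ones. Their counterexamples, like the one in \cite{mjr}, concern particular input schemes. Our lower bounds cover every method with few rounds.

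The closest results concern deployment complexity in episodic linear MDPs with $k$ features. Gao et al.\ \cite{gao} and Huang et al.\ \cite{huang} proved lower bounds of order $kH$, up to logarithms, for deterministic policies. For randomized policies the dependence on $k$ disappears. Huang et al.\ showed that $\widetilde\Omega(H)$ deployments are needed, and that $O(H)$ suffice under a reachability condition; see also Qiao and Wang \cite{qiao}. On a single trajectory we find different behavior. Theorem~\ref{thm:expanding} forces $\widetilde\Omega(k)$ rounds on randomized methods although every direction is reachable from every state in seven steps, and the number of rounds in Theorem~\ref{thm:design} is independent of $H$. Ruan, Yang, and Zhou \cite{ruan} proved that $\widetilde\Omega(k)$ policy switches are needed for near-optimal regret in linear bandits with adversarial contexts. There the penalty for switching less often is polynomial.

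Several of our tools are borrowed. Hard instances that release one hidden vector per round go back to Nemirovski \cite{nemirovski}. The near orthogonality in Example~\ref{ex:hide} also underlies the $\sqrt k$ error amplification in misspecified linear models \cite{du,lattimore}. The determinant argument in Theorem~\ref{thm:general} is the batched potential argument of \cite{huang}, which builds on \cite{abbasi}. The designs in Proposition~\ref{prop:design} optimize Kiefer's matrix-mean criteria, and their optimality condition is an instance of his equivalence theorem \cite{kiefer}. What we add is the inequality linking consecutive criteria, which removes the factor $\sqrt k$ in $\log k$ rounds.

\section{Discussion and Open Problems}\label{sec:discussion}

Re-estimation cannot be removed from active identification, even with a warm start. How often it is needed changes exponentially as the tracking parameter crosses one. Several questions remain:
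\begin{itemize}
\item What happens at $\gamma=1$? For fixed $\gamma>1$, is the right number of rounds $k$ or $k/\log k$?
\item Theorem~\ref{thm:contracting} grants an initial estimate but not an initial dataset. How many rounds does the stronger condition \eqref{eq:data} save when $\gamma<1$?
\item Our laws have no memory within a round. What is the tradeoff between the number of rounds and the memory of the controller?
\item Theorem~\ref{thm:general} pays a factor $H\kappa^2$ in samples for using only $2k$ rounds, and neither upper bound is computationally efficient. Can either cost be avoided?
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:table}}\label{app:table}

By the Chernoff bound, a uniform word in $[\beta^2]^m$ agrees with a fixed word in more than $2m/\beta^2$ positions with probability at most $e^{-m/(3\beta^2)}$. Greedy selection therefore gives a set $\Ccal\subseteq[\beta^2]^m$ of the required size in which distinct words agree in at most $2m/\beta^2$ positions.

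Divide $[D]$ into $J$ consecutive groups of $h$ indices. The set $E$ consists of $*$ and the triples $(B,l,\sigma)\in[J]\times[m]\times[\beta^2]^h$. We call $B$ the block of the triple. Let $a_B=\beta^{J+1-B}$. The vector $f(g)\in\RR^E$ has entry $1$ at $*$ and entry $a_B/\sqrt m$ at each coordinate
\[
\big(B,\ l,\ (g_{(B-1)h+1}(l),\dots,g_{Bh}(l))\big),\qquad B\in[J],\ l\in[m].
\]
Its other entries are zero, so $\norm{f(g)}\le2\beta^J$.

For $j=(B-1)h+t$ with $t\in[h]$, let $W_j(\theta)$ contain $*$, all blocks after $B$, and the triples $(B,l,\sigma)$ with $\sigma_{t'}=\theta_{(B-1)h+t'}(l)$ for all $t'\le t$. Put $W_0=E$ and $W_\infty=\emptyset$. These sets decrease with $j$, and $W_j(\theta)$ depends only on $\theta_{\le j}$.

Let $j(g,\theta)$ be the first index at which $g$ and $\theta$ differ, or $\infty$ if there is none. If $n<j(g,\theta)$, set $F_n(g,\theta)=f(g)$. Otherwise obtain $F_n(g,\theta)$ from $f(g)$ by zeroing the coordinates in $W_{j(g,\theta)}(\theta)$. If $j(g,\theta)$ lies in group $B$, this removes nothing from earlier blocks and at most $2m/\beta^2$ nonzero entries from block $B$. Hence
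\begin{align}\label{eq:deleted}
\norm{F_n(g,\theta)-f(g)}^2\le\frac{2a_B^2}{\beta^2}+a_B^2\sum_{l\ge1}\beta^{-2l}\le\frac{4a_B^2}{\beta^2}.
\end{align}

The \emph{depth} of $e\in E$ is the largest $j$ with $e\in W_j(\theta)$. Its \emph{label} in layer $n$ is the prefix of $\theta$ of length $\min\{\text{depth}+1,\,n+1,\,D\}$. Assign to the nonempty sequences over $\Ccal$ of length at most $D$ unit vectors at pairwise distance at least one. This is possible in dimension $O(Dm\log\beta)$. Let $\Theta_n^\theta$ send the basis vector $e$ to $r\,e\otimes z$, where $z$ is the vector assigned to the label of $e$. The columns are orthogonal, so $\norm{\Theta_n^\theta}=r$.

The coordinate $*$ lies in $W_1,\dots,W_D$ and has label $\theta$ in layer $D$. This gives (c) and (d).

For (b), the two secrets have the same $j=j(g,\theta)\le i$, and so the same $F_n$. If $n<j$, all labels have length at most $j$. If $n\ge j$, all surviving coordinates have depth less than $j$. In both cases the labels of the nonzero coordinates are determined by $\theta_{\le j}$.

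For (a), we have $F_0=f(g)$. Let $\theta$ and $\theta'$ first differ at an index $i$ in group $B$. If $i>n+1$ or $j(g,\theta)<i$, the two vectors $F_{n+1}$ coincide. Otherwise, after exchanging the secrets if necessary, $j(g,\theta)=i\le j(g,\theta')$. By \eqref{eq:deleted},
\[
\norm{F_{n+1}(g,\theta)-F_{n+1}(g,\theta')}\le4a_B/\beta .
\]
The $m$ nonzero coordinates of $f(g)$ in block $B$ all lie in $W_{i-1}(\theta)$. At least $m(1-4/\beta^2)\ge m/2$ of them lie outside both $W_i(\theta)$ and $W_{j(g,\theta')}(\theta')$, and so survive in both vectors $F_n$. Under $\theta$ they have depth $i-1\le n$ and label $\theta_{\le i}$. Under $\theta'$ their labels are prefixes of $\theta'$, and $\theta_{\le i}$ is not such a prefix. Therefore
\[
\norm{Y_n(g,\theta)-Y_n(g,\theta')}\ge ra_B/\sqrt2\ge4a_B/\beta ,
\]
which proves (a). \qed

\section{Proof of Proposition~\ref{prop:design}}\label{app:design}

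Let $q=n/(n+1)$. Among the matrices $V=\EE_{\psi\sim p}\psi\psi^\top$, choose one that maximizes $\tr(V^q)$, or $\log\det V$ if $n=0$. By Carath\'eodory's theorem, $p$ can be supported on $k(k+1)/2+1\le k^2$ points.

The maximizer is nonsingular. This is clear for $n=0$. For $n\ge1$, mixing a singular $V$ with a nonsingular design of weight $t$ gains order $t^q$ and loses only $O(t)$. Put $F=\tr(V^q)$, so that $F=k$ when $n=0$. Differentiating the objective in the direction $\psi\psi^\top-V$ gives
\[
\psi^\top V^{-1/(n+1)}\psi\le F\qquad\text{for all }\psi\in K.
\]
Thus $M=FV^{1/(n+1)}$ satisfies $\psi\psi^\top\preceq M$ on $K$, and $M^{n+1}=F^{n+1}V$.

Next we show that $F^{n+1}\le S_n(K)$. For $n=0$ both sides equal $k$. For $n\ge1$, let $U$ be feasible in the definition of $S_n(K)$, so that $\tr(U^{-1}V)\le1$. Since $\frac1{2q}=\frac1{2n}+\frac12$, H\"older's inequality for Schatten norms gives
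\[
F^{(n+1)/(2n)}=\norm{V^{1/2}}_{2q}\le\norm{U^{1/2}}_{2n}\,\norm{U^{-1/2}V^{1/2}}_2\le\big(\tr(U^n)\big)^{1/(2n)}.
\]

Finally, $CMC^\top$ is feasible for $CK$. If $v$ is a unit eigenvector of this matrix and $w=C^\top v$, then $\norm{w}\le1$, and Jensen's inequality gives $(w^\top Mw)^{n+1}\le w^\top M^{n+1}w$. Summing over an orthonormal eigenbasis,
\[
S_{n+1}(CK)\le\tr\big((CMC^\top)^{n+1}\big)\le\tr(CM^{n+1}C^\top)=F^{n+1}\,\EE_{\psi\sim p}\norm{C\psi}^2 .
\]
Together with $F^{n+1}\le S_n(K)$, this proves the proposition. \qed

\end{document}
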